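# A Short Deterministic Proof of the Upper Bound for Target Set Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a finite simple graph, directed or undirected, with a non-negative integer threshold $t(v)$ at every vertex. A vertex turns active when $t(v)$ of its (in-)neighbors are active, and a *perfect target set* is an initial set from which the activity reaches all of $V$. Ackerman, Ben-Zwi and Wolfovitz proved that a perfect target set of size at most $\sum_v t(v)/(\deg_{\rm in}(v)+1)$ exists and can be found deterministically in polynomial time. They analyze a random permutation and then derandomize. We prove both assertions by one short induction, whose only counting step is that every edge has one head and one tail. The bound $|V|/2$ for majority thresholds follows, as does $2|V|/3$ for strict majority thresholds when all in-degrees are positive.

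## 1 Introduction

A person often takes up an opinion or a product once enough acquaintances have done so. The *threshold model* describes this behavior on a graph, and a basic question about it is how many individuals must be persuaded directly so that everyone else follows.

Let $G=(V,E)$ be a digraph and let $t:V\to\{0,1,2,\dots\}$ be a *threshold function*. At first, the vertices of a set $S\subseteq V$ are *active*. In each later round, every vertex $v$ with at least $t(v)$ active in-neighbors becomes active, and it stays so. We call $S$ a *perfect target set* if all vertices are eventually active.

**Perfect Target Set Selection (Perfect TSS):**

*Input:* A digraph $G=(V,E)$ and a threshold function $t$.

*Problem:* Find a perfect target set of minimum size.

Chen [4] showed that this problem is hard to approximate, so it is natural to ask what size can always be achieved. Write $d(v)$ for the in-degree of $v$, and set

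$$\beta(G,t)=\sum_{v\in V}\frac{t(v)}{d(v)+1}.$$

The main result of Ackerman, Ben-Zwi and Wolfovitz [1] is that a perfect target set of size at most $\beta(G,t)$ can be found deterministically in polynomial time. Their proof has three stages. It associates a target set with each ordering of the vertices, computes the expected size of this set for a random ordering, and obtains an algorithm by the method of conditional expectations. (The integer programs, lower bounds and hardness result in [1] are separate matters, which we do not treat.)

Direct deterministic proofs are known in special cases. Reichman [8], building on Alon, Kahn and Seymour [2], handles undirected graphs with a constant threshold by deleting vertices without increasing the bound. Cordasco et al. [5] handle undirected graphs with arbitrary thresholds by a three-case algorithm, whose main step deletes a vertex maximizing $t(v)/(d(v)(d(v)+1))$. Both deletion rules rely on the symmetry of the edges, and both fail on a digraph with three vertices (see Section 2). A refinement of the latter algorithm runs on digraphs [6], but as far as we know its general size guarantee has been proved only for undirected graphs. For digraphs with $t(v)=d(v)$, where perfect target sets are feedback vertex sets, Gruber [7] gave a greedy proof.

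We give a direct proof of the whole theorem, for all digraphs and all thresholds. Deleting vertices while keeping track of $\beta$ is the strategy of [2, 8, 5], and the quantity that we use as an edge weight is the one maximized in [5]. Our contribution is the choice of the deleted vertex: any vertex that receives at least as much weight as it sends will do. A related criterion was used for weighted independent sets in undirected graphs by Sakai, Togasaki and Yamazaki [9].

Compared with [1], the proof needs no orderings, no probability and no derandomization, since the induction is itself the algorithm. Compared with [8, 5], it replaces an extremal choice and an estimate by an identity, and this identity also holds in digraphs. The saving over [1] concerns the complete theorem. For existence alone, the random permutation argument is about as short as ours. The two are also related, as our deleted vertex plays the part of the last vertex of the permutation.

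**Organization.** Section 2 contains the proof and its corollaries. Section 2.1, which is independent of that proof, notes a linear-time route to the two majority bounds. Graphs are finite and have no loops or parallel edges. Opposite edges are allowed, and an undirected edge is regarded as a pair of opposite edges. We write $n=|V|$ and $m=|E|$.

## 2 An Inductive Bound for Perfect TSS

Let $G-u$ denote $G$ with the vertex $u$ deleted. The remaining vertices keep their thresholds, and $\beta(G-u,t)$ is computed from their in-degrees in $G-u$.

**Theorem 2.1** (Ackerman, Ben-Zwi and Wolfovitz [1])**.** *Every digraph $G$ with non-negative integer thresholds $t$ has a perfect target set of size at most $\beta(G,t)$, and such a set can be found deterministically in polynomial time.*

*Proof.* We use induction on the number of vertices plus the number of nonzero thresholds. If there are no vertices, take the empty set.

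Suppose that $t(v)\ge d(v)+1$ for some $v$. Change $t(v)$ to $0$, which lowers $\beta$ by at least $1$, and add $v$ to the set given by induction. The resulting set has size at most $\beta(G,t)$. It is perfect for the original thresholds, because the threshold of an initially active vertex is irrelevant.

Otherwise $t(v)\le d(v)$ for all $v$. Give each edge entering $v$ the weight

$$\frac{t(v)}{d(v)}-\frac{t(v)}{d(v)+1}\;=\;\frac1{d(v)}\cdot\frac{t(v)}{d(v)+1}.$$

By the left-hand side, deleting a vertex $u$ raises the other terms of $\beta$ by the total weight leaving $u$. By the right-hand side, the term of $u$, which disappears, is the total weight entering $u$ (both are $0$ if $d(u)=0$). Thus

$$\beta(G-u,t)-\beta(G,t)=(\text{weight leaving }u)-(\text{weight entering }u).\tag{1}$$

Every edge leaves one vertex and enters one, so these differences sum to $0$ over $u\in V$. Choose $u$ whose difference is at most $0$. By induction, $G-u$ has a perfect target set of size at most $\beta(G,t)$. In $G$, this set activates $V\setminus\{u\}$, and then also $u$, since $t(u)\le d(u)$.

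This recursion has at most $2n$ steps, each taking $O(n+m)$ arithmetic operations. The weights are multiples of $1/n!$ in $[0,1]$, so exact arithmetic takes polynomial time. ∎

The *strict majority* threshold is $t(v)=\lceil (d(v)+1)/2\rceil$. With this threshold, a vertex of odd in-degree contributes $1/2$ to $\beta$, and a vertex of even in-degree $d\ge2$ contributes $(d+2)/(2d+2)\le 2/3$. With the *majority* threshold $t(v)=\lceil d(v)/2\rceil$, every vertex contributes at most $1/2$. We therefore recover Corollaries 3.1 and 3.2 of [1].

**Corollary 2.2.** *In a directed or undirected graph with strict majority thresholds and no vertex of (in-)degree zero, a perfect target set of size at most $2n/3$ can be found deterministically in polynomial time.*

**Corollary 2.3.** *In a directed or undirected graph with majority thresholds, a perfect target set of size at most $n/2$ can be found deterministically in polynomial time.*

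As observed in [1], disjoint triangles and disjoint edges, respectively, show that these constants cannot be lowered.

**Remark.** The other forms of the bound that the random permutation gives are also covered.

- To activate a prescribed set $A\subseteq V$, apply the theorem to the induced subgraph $G[A]$, with in-degrees counted there.
- Lowering a threshold larger than $d(v)+1$ to $d(v)+1$ does not change the process. Hence each term of $\beta$ may be replaced by $\min\{1,\,t(v)/(d(v)+1)\}$.
- Given costs $c(v)\ge0$, multiply the term of $v$ and the weights entering $v$ by $c(v)$. The same induction gives a perfect target set of cost at most $\sum_v c(v)t(v)/(d(v)+1)$.

**Remark.** The following example shows why the undirected deletion rules do not suffice. Take vertices $x,y,z$, with edges in both directions between $x$ and $y$, edges in both directions between $y$ and $z$, and the edge $(x,z)$. Let the thresholds equal the in-degrees $1,2,2$, so that $\beta=11/6$. The vertex $x$ is the only one of minimum in-degree, and the only one maximizing $t(v)/(d(v)(d(v)+1))$. Once it is deleted, both $y$ and $z$ must be selected, which exceeds the bound. In contrast, the differences (1) at $x,y,z$ are $1/6,\ 1/6,\ -1/3$. Our proof therefore deletes $z$, and it returns $\{y\}$.

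### 2.1 Majority thresholds in linear time

If only the two corollaries are wanted, even the weights can be dropped. The size bound below is due to Chang and Lyuu [3], as is the idea of selecting all but one class of a partition. We note that a standard greedy coloring supplies a suitable partition.

**Proposition 2.4.** *Fix an integer $k\ge2$, and let $G$ be a digraph with $t(v)\le d(v)-\lfloor d(v)/k\rfloor$ for every $v$. Then a perfect target set of size at most $(1-1/k)n$ can be found in time $O(n+m)$.*

*Proof.* Go through the vertices in any order. Give each vertex one of $k$ colors, choosing a color that is least frequent among its previously colored in-neighbors. Let $C$ be a largest color class and let $S=V\setminus C$, so that $|S|\le(1-1/k)n$.

A vertex $v\in C$ has at most $\lfloor d(v)/k\rfloor$ earlier in-neighbors in $C$. Hence at least $t(v)$ of its in-neighbors are in $S$ or are later vertices of $C$. It follows, by considering the vertices of $C$ from last to first, that $S$ activates all of them. ∎

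Taking $k=2$ gives Corollary 2.3. Taking $k=3$ gives Corollary 2.2, because $d-\lfloor d/3\rfloor>d/2$ for $d\ge1$, and the strict majority threshold is the least integer greater than $d/2$.
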